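\documentclass[12pt]{amsart}
\usepackage[hmargin=0.9in,height=8.6in]{geometry}
\usepackage{amssymb,amsthm,mathtools,times,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\diff}{\mathrm{d}}

\title[Two supply modes with setup costs]{Two Supply Modes with Setup Costs and Two-Sided L\'evy Demand: When Is a Hybrid Policy Optimal?}
\author{Claude}
\date{Autonomous unpublished manuscript}

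\begin{document}
\maketitle

\noindent\textbf{Abstract.} We study a discounted inventory problem with convex holding and backorder cost. Stock can be ordered at any time on regular terms, or at Poisson times on terms that are at least as good. P\'erez, Yamazaki and Zhang proved that a hybrid barrier policy is optimal when demand is a spectrally positive L\'evy process, the discount is constant, and orders carry no setup cost. We extend this to every L\'evy demand with finite mean for which never ordering has finite cost, to random discounts, and to a setup cost common to the two modes, in which case each barrier becomes an $(s,S)$ pair. We then let the offers lower the setup cost as well as the unit price. For offers with constant terms, a hybrid policy is optimal for all admissible costs and rates if and only if the L\'evy measure of the demand has a non-increasing density on $(0,\infty)$. Negative demand jumps play no role in this criterion.

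\noindent AMS 2020 Subject Classifications: 60G51, 93E20, 90B05.

\section{Introduction}

A supplier's special offer often concerns more than the unit price. A promotion may come with free delivery, and a truck dispatched for another product lowers the fixed charge for adding one more item. A buyer who can also order on regular terms must decide how long to wait for such an offer, which offers to accept, and how much to buy in each mode.

P\'erez, Yamazaki and Zhang \cite{PYZ} solved this problem in the absence of fixed charges. Their demand is a spectrally positive L\'evy process that has an exponential moment and is not a subordinator. Their holding cost is convex and of polynomial growth, and a constant discount is offered at Poisson times. Their main result \cite[Theorem 6.7]{PYZ} is the optimality of a \emph{hybrid barrier policy}: regular orders keep the inventory above one level, and offers are used to raise it to a second level.

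With setup costs, the natural candidate has four levels. Regular orders raise the inventory to $S$ when it falls to $s$ or below, and an offer is used to raise it to $C$ if it is below $c$. Such policies are known from models with unit Poisson demand \cite{FS,Zheng}. This paper determines the L\'evy demands with finite mean for which they are always optimal.

\subsection{The model.}
Cumulative demand is a L\'evy process with finite mean and L\'evy measure $\nu$. It may jump in both directions, negative jumps being returns. A regular order of size $\xi>0$ costs $k_c+K_c\xi$. Offers arrive at Poisson times with independent and identically distributed terms $(k,K)$, where $0\le k\le k_c$ and $K_0\le K\le K_c$, and an order placed at an offer costs $k+K\xi$. Quantities are real, shortages are backlogged, and delivery is immediate. The holding cost is convex and satisfies a slope condition. We assume that never ordering has finite discounted cost. The model of \cite{PYZ} has $k_c=0$ and constant $K$.

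\subsection{Contributions and method.}
Under these assumptions we prove the following. The levels $c$ and $C$ of a hybrid policy may depend on the terms of the current offer, and ``optimal'' means optimal from every initial inventory.
\begin{enumerate}
\item If the offers leave the setup cost unchanged, a hybrid policy is optimal with no further condition on the demand (Theorem \ref{thm:main}). For $k_c=0$, this frees the optimality result of \cite{PYZ} from one-sided jumps, exponential moments, polynomial growth and a constant discount.
\item If the offers also lower the setup cost, a hybrid policy is optimal provided that $\nu$ has a non-increasing density on $(0,\infty)$ and the offers satisfy condition (S) of Section \ref{sec:setting} (Theorem \ref{thm:main}). Condition (S) holds, for example, when the offered unit price is constant or the setup cost is always waived.
\item The condition on $\nu$ is necessary. For every demand that violates it, there are a discount rate, a piecewise linear holding cost and constant ordering terms for which no hybrid policy is optimal (Theorem \ref{thm:converse}).
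\end{enumerate}
We also determine when regular orders can be dispensed with (Proposition \ref{prop:regular}). The answer depends neither on the demand nor on the setup costs.

These results concern the form of the optimal policy. We obtain the value function as a limit of resolvent iterations, and we have no counterpart of the scale-function formulas of \cite{PYZ}.

The method is to confine regular orders to a fast Poisson clock, study the resulting fixed-point equation, and let the rate of the clock tend to infinity. Scarf's $k_c$-convexity \cite{Scarf} then governs all orders with setup cost $k_c$. It does not give a threshold for a smaller setup cost, which is the main difficulty. We overcome it with a two-point maximum principle (Lemma \ref{lem:key}): once the slope of the value function has reached a certain level, it cannot decrease again. No differentiability of the value function is needed.

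\subsection{Literature review.}
Moinzadeh \cite{Moinzadeh} studied random deals under constant demand. For Poisson demand, Zheng \cite{Zheng} proved the optimality of a can-order policy when offers reduce the setup cost, and Feng and Sun \cite{FS} computed the optimal four-level policy for average cost when the unit price is reduced too. De Moor et al.\ \cite{DeMoor} considered setup discounts on a randomly limited quantity. The Poisson-demand results concern integer inventories, so our theorems neither contain nor contradict them.

For a single supply mode and spectrally positive demand, see \cite{Yamazaki} for setup costs and \cite{PYB} for orders at Poisson times. Without setup costs, Noba and Yamazaki \cite{NY1,NY2} treated two-sided L\'evy processes under continuous and under Poissonian control, and Mordecki, Muler and Oli\'u \cite{MMO} allowed state-dependent unit costs. Each of these papers has one mode of control. Among dividend problems, \cite{ALW1} combines Poissonian and unrestricted payments for Brownian motion, and \cite{ALW2} treats Poissonian payments with fixed costs for a completely monotone L\'evy density.

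Several of our tools are borrowed. The approximation by nested Poisson clocks appears in \cite[Section 5]{NY2}. The weakened convexity \eqref{eq:quasi}, and the idea of preserving such a property through a shape condition on the demand density, go back to Porteus \cite{Porteus}. Proving a shape property by maximizing its defect over several points is familiar from elliptic equations; see \cite{Korevaar}.

\subsection{Outline.}
Sections \ref{sec:setting} and \ref{sec:policies} describe the problem and the policies. Section \ref{sec:selection} introduces the approximating equations and explains how thresholds are read off their solutions. Section \ref{sec:existence} contains the maximum principle. The main theorem is proved in Section \ref{sec:verification} and its converse in Section \ref{sec:sharp}. Supporting proofs are in the appendix.

\section{Problem setting}\label{sec:setting}

Let $D$ be a real-valued L\'evy process with $D(0)=0$ and L\'evy measure $\nu$. Under $\PP_x$, the uncontrolled inventory is $X(t)=x-D(t)$. Fix $q,\lambda>0$, $k_c\ge0$ and real numbers $K_0\le K_c$. Offers arrive at the times $T(1)<T(2)<\cdots$ of a Poisson process of rate $\lambda$. Their terms $(k(i),K(i))$ have a common law $F$ on
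\[
\mathcal O\coloneqq[0,k_c]\times[K_0,K_c]
\]
and are revealed on arrival. The demand, the Poisson process and the terms of the different offers are independent. We speak of \emph{constant terms} when $F$ is a point mass at some $(k_p,K_p)$, and we then take $K_0=K_p$.

A policy $\pi=(R_c,R_p)$ is a pair of non-decreasing c\`adl\`ag processes with $R_c(0-)=R_p(0-)=0$, adapted to the augmented filtration of the demand and the offers. The process $R_p$ increases only by jumps at the times $T(i)$. If $k_c>0$, then $R_c$ is a step process with finitely many jumps on bounded intervals. With $R=R_c+R_p$ and $Y=X+R$, the cost is
\begin{align*}
v^\pi(x)\coloneqq\E_x\Big[&\int_0^\infty e^{-qt}f(Y(t))\,\diff t+K_c\int_{[0,\infty)}e^{-qt}\,\diff R_c(t)+k_c\sum_{t\ge0}e^{-qt}1_{\{\Delta R_c(t)>0\}}\\
&+\sum_{i\ge1}e^{-qT(i)}\big(k(i)1_{\{\Delta R_p(T(i))>0\}}+K(i)\Delta R_p(T(i))\big)\Big].
\end{align*}
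As in \cite{PYZ}, a policy is \emph{admissible} if $\E_x\int_0^\infty e^{-qt}|f(Y(t))|\,\diff t$ and $\E_x\int_{[0,\infty)}e^{-qt}\,\diff R(t)$ are finite. The value function $v(x)$ is the infimum of $v^\pi(x)$ over admissible policies.

The following two assumptions are in force throughout.

\begin{assumption}\label{asm:f}
The function $f:\R\to\R$ is convex. Moreover, $f(x)+qK_0x$ is bounded below and tends to $\infty$ as $x\to\infty$.
\end{assumption}

\begin{assumption}\label{asm:D}
We have $\E|D(1)|<\infty$, and $\E_x\int_0^\infty e^{-qt}|f(X(t))|\,\diff t<\infty$ for all $x\in\R$.
\end{assumption}

Both follow from Assumptions 2.1, 2.2(2) and 2.3 of \cite{PYZ}. The next two conditions are imposed only where stated.
\begin{itemize}
\item[(M)] The restriction of $\nu$ to $(0,\infty)$ has a non-increasing density, possibly zero. Equivalently, $\bar\nu(y)\coloneqq\nu(y,\infty)$ is convex on $(0,\infty)$.
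\item[(S)] There is $K_*\in[K_0,K_c]$ such that, for $F$-almost every $(k,K)$, we have $k=0$ if $K<K_*$ and $k=k_c$ if $K>K_*$.
\end{itemize}
Condition (M) holds for Brownian motion, gamma processes, stable processes of index above one, and jump diffusions whose positive jumps are hyperexponential. Condition (S) holds if $K$ is constant, whatever the law of $k$. It also holds if $k=0$, whatever the law of $K$ (take $K_*=K_c$).

\subsection{Normalization.}
For an admissible policy, Fubini's theorem gives
\[
\E_x\int_{[0,\infty)}e^{-qt}\,\diff R(t)=q\,\E_x\int_0^\infty e^{-qt}(Y(t)-X(t))\,\diff t .
\]
Subtract $K_0$ from all unit prices, and add $qK_0x$ and a constant to $f(x)$. This preserves admissibility and changes every $v^\pi$ by the same affine function of $x$. In all proofs, and in Sections \ref{sec:selection} and \ref{sec:existence}, we may therefore assume that
\begin{equation}\label{eq:normal}
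K_0=0,\qquad f\ge0,\qquad f(x)\ge a_1x-a_2\quad\text{for some }a_1>0,\ a_2\in\R.
\end{equation}
All costs are then non-negative. By the last inequality and Assumption \ref{asm:D}, every policy of finite cost is admissible.

\section{Hybrid replenishment policies}\label{sec:policies}

\begin{definition}\label{def:policy}
An \emph{$(s,S)$ policy} is specified by levels $-\infty\le s\le S<\infty$ and a Borel \emph{offer rule} $\phi(y,k,K)\ge y$.
\begin{itemize}
\item An offer $(k,K)$ that finds the inventory at $y$ is used to raise it to $\phi(y,k,K)$.
\item If $k_c>0$, then $s<S$, and a regular order raises the inventory to $S$ whenever it is at or below $s$.
\item If $k_c=0$, then $s=S$, and regular orders reflect the inventory at $s$.
\end{itemize}
When $s=-\infty$, no regular order is placed. The policy is \emph{hybrid} if there are Borel functions $c\le C$ from $\mathcal O$ to $[-\infty,\infty)$ such that
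\[
\phi(y,k,K)=\begin{cases}C(k,K),&y<c(k,K),\\ y,&y\ge c(k,K).\end{cases}
\]
The policy is \emph{optimal} if, for every $x$, it is admissible and $v^\pi(x)=v(x)$.
\end{definition}

When $k_c>0$, the process $X$ falls by at least $S-s$ between successive regular orders. Since $X$ is c\`adl\`ag, orders do not accumulate. When $k_c=0$ and $c=C=b(K)$, the total replenishment is
\begin{equation}\label{eq:reflect}
R(t)=\sup_{r\le t}(s-X(r))^+\vee\max_{T(i)\le t}\big(b(K(i))-X(T(i))\big)^+ .
\end{equation}
For constant terms, this is the hybrid barrier policy of \cite{PYZ}.

\subsection{Resolvents.}
Let $\ee_\beta$ be an independent exponential time of rate $\beta$, and put
\[
U_\beta h(x)\coloneqq\E_x\int_0^\infty e^{-\beta t}h(X(t))\,\diff t=\beta^{-1}\E\,h(x-D(\ee_\beta)).
\]
On non-negative or bounded Borel functions we have the resolvent identity
\begin{equation}\label{eq:resolvent}
U_\alpha=U_\beta+(\beta-\alpha)U_\alpha U_\beta,\qquad U_\alpha U_\beta=U_\beta U_\alpha,\qquad 0<\alpha<\beta.
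\end{equation}
The following standard limits are derived in Appendix \ref{app:small}.

\begin{lemma}\label{lem:small}
As $\beta\to\infty$, we have $\omega_\beta\coloneqq\E\sup_{t\le\ee_\beta}|D(t)|\to0$. Moreover, $\beta\,\E\,\varphi(D(\ee_\beta))\to\int\varphi\,\diff\nu$ for every bounded continuous $\varphi$ that vanishes near $0$.
\end{lemma}

\section{Selection of thresholds}\label{sec:selection}

\subsection{A class of cost functions.}
Let $u\coloneqq U_qf$ be the cost of never ordering. It is finite and convex, and $u(x)\to\infty$ as $x\to\infty$. Fix $B$ with $u(B)>u(B-1)$, so that $u$ is strictly increasing on $[B,\infty)$. By \eqref{eq:resolvent},
\begin{equation}\label{eq:u}
u=U_{q+\beta}(f+\beta u),\qquad\beta>0.
\end{equation}

A function $h$ is \emph{$k_c$-convex} if
\[
h((1-t)x+ty)\le(1-t)h(x)+t(h(y)+k_c),\qquad x\le y,\ t\in[0,1].
\]
Let $\V$ be the set of $k_c$-convex functions $h$ such that $0\le h\le u$ and $h-u$ is non-decreasing. Every $h\in\V$ is strictly increasing on $[B,\infty)$ and satisfies
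\begin{equation}\label{eq:lip}
u(x+t)-u(x)\le h(x+t)-h(x)\le t\,(u(x+1)+k_c),\qquad t\in[0,1].
\end{equation}
Thus $\V$ is locally equi-Lipschitz, and it is compact for locally uniform convergence.

For $(k,K)\in\mathcal O$, define
\[
\M_{k,K}h(x)\coloneqq\inf_{\xi\ge0}\{k1_{\{\xi>0\}}+K\xi+h(x+\xi)\},\qquad \M_c\coloneqq\M_{k_c,K_c}.
\]
For $h\in\V$ the infimum is attained, and
\begin{equation}\label{eq:Mcompact}
\M_{k,K}h(x)=h(x)\wedge\Big(k+\min_{x\le y\le x\vee B}\{K(y-x)+h(y)\}\Big)
\end{equation}
is continuous in $(x,k,K)$. It is attained by a Borel offer rule: do nothing if $\M_{k,K}h(x)=h(x)$, and otherwise order up to the largest minimizer in \eqref{eq:Mcompact}, which is upper semicontinuous in $(x,K)$.

The next two lemmas adapt classical arguments \cite{Porteus,Scarf,SCB}. They are proved in Appendices \ref{app:class} and \ref{app:threshold}.

\begin{lemma}\label{lem:class}
For every $(k,K)\in\mathcal O$, the operator $\M_{k,K}$ maps $\V$ into $\V$.
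\end{lemma}

\begin{lemma}\label{lem:threshold}
Let $h\in\V$ and $G_K(x)=h(x)+Kx$. With $\sup\emptyset=-\infty$, the functions
\[
c(k,K)\coloneqq\sup\{x:\M_{k,K}h(x)<h(x)\},\qquad C(K)\coloneqq\sup\{x:x\text{ minimizes }G_K\text{ on }\R\}
\]
are Borel. Suppose that, for a given $(k,K)$,
\begin{equation}\label{eq:quasi}
G_K(y)\le\max\{G_K(x),\,G_K(z)+k\},\qquad x<y<z.
\end{equation}
Then $c\le C\le B$, $\{\M_{k,K}h<h\}=(-\infty,c)$, and
\[
\M_{k,K}h(x)=k+K(C-x)+h(C),\qquad x<c.
\]
\end{lemma}

Inequality \eqref{eq:quasi} holds if $k=k_c$, by $k_c$-convexity. It holds for every $k$ if $G_K$ is \emph{quasi-convex}, that is, if it holds for $k=0$.

\subsection{Candidate value functions.}
For $n\ge1$, suppose that regular orders are allowed only when an independent Poisson clock of rate $n$ rings. A ring is then an offer with terms $(k_c,K_c)$. Accordingly, put
\[
\Lambda_n\coloneqq\lambda F+n\delta_{(k_c,K_c)},\qquad \lambda_n\coloneqq\lambda+n,\qquad
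\A_nh\coloneqq U_{q+\lambda_n}\Big(f+\int\M_{k,K}h\,\diff\Lambda_n\Big).
\]

\begin{lemma}\label{lem:fixed}
As $j\to\infty$, the iterates $\A_n^ju$ decrease to a fixed point of $\A_n$ in $\V$.
\end{lemma}
\begin{proof}
Let $h\in\V$. By \eqref{eq:u} and Lemma \ref{lem:class},
\[
\A_nh-u=U_{q+\lambda_n}\int(\M_{k,K}h-u)\,\diff\Lambda_n
\]
is non-positive and non-decreasing. Also, $\A_nh$ is non-negative. It is $k_c$-convex because it is the sum of a convex function and a mixture of $k_c$-convex functions of total weight $\lambda_n/(q+\lambda_n)<1$. So $\A_n$ maps $\V$ into itself. It is monotone, $u\in\V$ and $\A_nu\le u$, so the iterates decrease to an element of $\V$. This limit is a fixed point by dominated convergence, because $\M_{k,K}$ commutes with decreasing limits.
\end{proof}

For any fixed point $h_n\in\V$ of $\A_n$, Lemma \ref{lem:threshold} applies to the regular terms $(k_c,K_c)$. We denote the resulting levels $c$ and $C$ by $s_n$ and $S_n$. Our candidates for $v$, $s$ and $S$ are limit points of $h_n$, $s_n$ and $S_n$.

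\section{Existence of thresholds for reduced setup costs}\label{sec:existence}

For offers with $k<k_c$, inequality \eqref{eq:quasi} will come from the following result.

\begin{proposition}\label{prop:quasi}
Suppose that {\rm(M)} and {\rm(S)} hold. For every $n$, the operator $\A_n$ has a fixed point $h\in\V$ such that $x\mapsto h(x)+Kx$ is quasi-convex for all $K\le K_*$.
\end{proposition}

Fix $n$, and suppose first that $f$ is $L$-Lipschitz. For $\varepsilon>0$, define $\M^\varepsilon_{k,K}$ and $\A_{n,\varepsilon}$ by restricting the order size $\xi$ to $\{0,\varepsilon,2\varepsilon,\dots\}$. The demand and the state space are unchanged.

The function $u$ is $L/q$-Lipschitz, and both the restricted and the unrestricted operators preserve this property. The iterates $\A_{n,\varepsilon}^ju$ therefore decrease to a non-negative $L/q$-Lipschitz function $g_\varepsilon$. As in Lemma \ref{lem:fixed}, it is a fixed point of $\A_{n,\varepsilon}$. Rounding orders up shows that
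\[
0\le\M^\varepsilon_{k,K}g-\M_{k,K}g\le(K_c+L/q)\varepsilon
\]
for non-negative $L/q$-Lipschitz $g$. Induction on $j$ then gives
\begin{equation}\label{eq:round}
0\le g_\varepsilon-\lim_{j\to\infty}\A_n^ju\le\frac{\lambda_n}{q}\Big(K_c+\frac Lq\Big)\varepsilon.
\end{equation}
Write $\nabla g(x)\coloneqq g(x+\varepsilon)-g(x)$.

\begin{lemma}\label{lem:key}
Suppose that {\rm(M)} and {\rm(S)} hold and that $f$ is $L$-Lipschitz. Let $w=\nabla g_\varepsilon$ and $\theta=-K_*\varepsilon$. If $x\le y$ and $w(x)\ge\theta$, then $w(y)\ge w(x)$.
\end{lemma}

\begin{proof}
\emph{Step 1: an equation for $w$.} Put $g=g_\varepsilon$ and
\[
\zeta_{k,K}\coloneqq\nabla(\M^\varepsilon_{k,K}g-g),\qquad \zeta\coloneqq\nabla f+\int\zeta_{k,K}\,\diff\Lambda_n .
\]
The functions $w$ and $\zeta$ are bounded and Lipschitz. Taking differences in the fixed-point equation gives $w=U_{q+\lambda_n}(\zeta+\lambda_nw)$. By contraction, this linear equation has only one bounded solution. Hence $w=U_q\zeta$ by \eqref{eq:resolvent}. A second use of \eqref{eq:resolvent} yields
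\begin{equation}\label{eq:weq}
\beta\,\E\big[w(x-D(\ee_\beta))-w(x)\big]=\E\big[(qw-\zeta)(x-D(\ee_\beta))\big],\qquad x\in\R,\ \beta>q.
\end{equation}

\emph{Step 2: nearly extremal pairs.} Suppose that the lemma is false, so that
\[
d\coloneqq\sup\{w(x)-w(y):x\le y,\ w(x)\ge\theta\}\in(0,\infty).
\]
For $\eta\in(0,d/2)$, choose $x<y$, depending on $\eta$, with $w(x)\ge\theta$ and $w(x)-w(y)\ge d-\eta$. Since $w$ is $2L/q$-Lipschitz, $y-x\ge z_0\coloneqq qd/(4L)$. Moreover,
\begin{equation}\label{eq:extremal}
w\le w(x)+\eta\ \text{ on }(-\infty,y],\qquad w\ge w(y)-\eta\ \text{ on }[x,\infty).
\end{equation}
Indeed, a point violating the first inequality could replace $x$, and a point violating the second could replace $y$. Either would give a value above $d$.

\emph{Step 3: the ordering terms.} We claim that
\begin{equation}\label{eq:source}
\zeta(x)-\zeta(y)\le\lambda_n\eta .
\end{equation}
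Fix $(k,K)$, and put
\[
G(z)=g(z)+Kz,\qquad \delta=\nabla G=w+K\varepsilon,\qquad \gamma(z)=G(z)-\inf_{j\ge0}G(z+j\varepsilon)\ge0.
\]
Then $\M^\varepsilon_{k,K}g-g=-(\gamma-k)^+$, and
\[
\gamma(z)=\big(\gamma(z+\varepsilon)-\delta(z)\big)^+,\qquad
\zeta_{k,K}(z)=(\gamma(z)-k)^+-(\gamma(z+\varepsilon)-k)^+ .
\]
These formulas give three facts:
\begin{itemize}
\item[(a)] $-\delta^+\le\zeta_{k,K}\le\delta^-$ everywhere;
\item[(b)] if $\delta\ge0$ on $[z,\infty)$, then $\gamma(z)=\gamma(z+\varepsilon)=0$, so $\zeta_{k,K}(z)=0$;
\item[(c)] if $k=0$ and $\delta(z)\le0$, then $\zeta_{k,K}(z)=-\delta(z)$.
\end{itemize}
If $\delta(y)\ge\eta$, then $\zeta_{k,K}(y)=0$ by \eqref{eq:extremal} and (b). If $\delta(y)<\eta$, then $\zeta_{k,K}(y)\ge-\eta$ by (a). Hence, when $\delta(x)\ge0$, fact (a) gives $\zeta_{k,K}(x)-\zeta_{k,K}(y)\le\eta$.

When $\delta(x)<0$, the inequality $w(x)\ge\theta$ forces $K<K_*$. By (S), and because $K_*\le K_c$, we have $k=0$ for $\Lambda_n$-almost every such $(k,K)$. As $\delta(y)<\delta(x)<0$, fact (c) gives $\zeta_{k,K}(x)-\zeta_{k,K}(y)<0$. Finally, $\nabla f(x)\le\nabla f(y)$ by convexity. This proves \eqref{eq:source}.

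\emph{Step 4: the demand terms.} Let $\psi_\eta(z)=w(x-z)-w(y-z)$. We claim that
\begin{equation}\label{eq:psi}
\psi_\eta(z)\le d+2\eta\quad(z\le y-x),\qquad \int_0^r\psi_\eta(z)\,\diff z\le r(d+2\eta)\quad(r>0).
\end{equation}
Let $z\le y-x$. If $w(x-z)\ge\theta$, then $\psi_\eta(z)\le d$ by the definition of $d$. Otherwise $w(x-z)<w(x)$, while $w(y-z)\ge w(y)-\eta$ by \eqref{eq:extremal}. This proves the first bound, and with it the second bound for $r\le y-x$. For $r>y-x$, the ranges of $x-z$ and $y-z$ overlap, and the common part cancels. By \eqref{eq:extremal},
\[
\int_0^r\psi_\eta(z)\,\diff z=\int_{x-r}^{y-r}w(z)\,\diff z-\int_x^yw(z)\,\diff z\le(y-x)\big(w(x)-w(y)+2\eta\big)\le r(d+2\eta).
\]

\emph{Step 5: the contradiction.} Let $\chi_\eta(z)=\zeta(x-z)-\zeta(y-z)$. The families $\psi_\eta$ and $\chi_\eta$ are uniformly bounded and equi-Lipschitz. Along a sequence $\eta\downarrow0$, they converge locally uniformly to bounded continuous functions $\psi$ and $\chi$. We have $\psi(0)=d$, and $\chi(0)\le0$ by \eqref{eq:source}. By \eqref{eq:psi}, the function $\varphi\coloneqq\psi-d$ satisfies
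\begin{equation}\label{eq:varphi}
\varphi\le0\ \text{ on }(-\infty,z_0],\qquad\int_0^r\varphi(z)\,\diff z\le0\quad(r>0).
\end{equation}
Subtract \eqref{eq:weq} at $y$ from \eqref{eq:weq} at $x$, and let $\eta\downarrow0$ with $\beta$ fixed. This gives
\begin{equation}\label{eq:positive}
\beta\,\E\,\varphi(D(\ee_\beta))=\E\big[(q\psi-\chi)(D(\ee_\beta))\big]\xrightarrow[\beta\to\infty]{}qd-\chi(0)>0.
\end{equation}

On the other hand, let $\iota_a(z)=(z/a-1)^+\wedge1$, where $0<2a<z_0$. Then $\varphi\le\varphi\iota_a$, so the limit in \eqref{eq:positive} is at most $\int\varphi\iota_a\,\diff\nu$ by Lemma \ref{lem:small}. The function $\varphi^+$ is bounded and vanishes on $(-\infty,z_0]$, so it is $\nu$-integrable. As $a\downarrow0$, the integrals therefore decrease to $\int_{(0,\infty)}\varphi\,\diff\nu\in[-\infty,\infty)$.

By (M), the density of $\nu$ on $(0,\infty)$ decreases to zero. It thus equals $\rho(z,\infty)$ for almost every $z$, where $\rho$ is a $\sigma$-finite measure on $(0,\infty)$. Fubini's theorem and \eqref{eq:varphi} give
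\[
\int_{(0,\infty)}\varphi\,\diff\nu=\int_{(0,\infty)}\Big(\int_0^r\varphi(z)\,\diff z\Big)\rho(\diff r)\le0.
\]
This contradicts \eqref{eq:positive}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:quasi}]
Let $f$ be Lipschitz and $K\le K_*$. The increments of $j\mapsto g_\varepsilon(j\varepsilon)+Kj\varepsilon$ are $w(j\varepsilon)+K\varepsilon$. If one of them is non-negative, then $w(j\varepsilon)\ge\theta$, and Lemma \ref{lem:key} shows that all later ones are non-negative. Thus $g_\varepsilon(x)+Kx$ is quasi-convex on $\varepsilon\mathbb Z$. Take $\varepsilon=2^{-i}$ and use \eqref{eq:round}. For $h=\lim_j\A_n^ju$, the function $h(x)+Kx$ is then quasi-convex on the dyadic rationals, and on $\R$ by continuity.

For general $f$, put $f_m(x)=\inf_y\{f(y)+m|x-y|\}$ for $m\ge a_1$. These functions are convex and Lipschitz, satisfy \eqref{eq:normal}, and increase to $f$. The convex functions $u_m=U_qf_m$ increase to $u$. They are therefore locally equi-Lipschitz, and $u_m(B)>u_m(B-1)$ for large $m$.

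Let $h^{(m)}$ be the fixed point just obtained for $f_m$. By \eqref{eq:lip} with $u_m$ in place of $u$, a subsequence converges locally uniformly to some $h$, and $h\in\V$. By \eqref{eq:Mcompact}, $\M_{k,K}h^{(m)}\to\M_{k,K}h$ pointwise. All these functions lie between $0$ and $u$, so \eqref{eq:u} and dominated convergence give $h=\A_nh$. Quasi-convexity passes to pointwise limits.
\end{proof}

\section{Verification of optimality}\label{sec:verification}

For each $n$, let $h_n\in\V$ be any fixed point of $\A_n$. On an extension of the probability space, take independent Poisson processes of rate one, independent of the demand and the offers. Let clock $n$ be the superposition of the first $n$ of them. The sets of ring times increase with $n$, and their union is almost surely dense.

Let $0=\sigma_0<\sigma_1<\cdots$ list time zero, the offers and the rings of clock $n$. The fixed-point equation reads
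\[
h_n(x)=\E_x\Big[\int_0^{\sigma_1}e^{-qt}f(X(t))\,\diff t+e^{-q\sigma_1}\M_{k,K}h_n(X(\sigma_1))\Big],
\]
where $(k,K)$ are the terms available at $\sigma_1$. Consider a policy, adapted to the enlarged filtration, that places regular orders only at rings. Let $J_j$ be its discounted cost on $[0,\sigma_j]$. By the strong Markov property and induction,
\begin{equation}\label{eq:DP}
h_n(x)\le\E_x\big[J_j+e^{-q\sigma_j}h_n(Y(\sigma_j))\big],\qquad j\ge0,
\end{equation}
with equality if every decision attains the infimum in $\M_{k,K}h_n$.

\begin{lemma}\label{lem:lower}
We have $\limsup_nh_n(x)\le v(x)$ for all $x\in\R$.
\end{lemma}
\begin{proof}
Let $\pi$ be a policy of finite cost, with inventory $Y$. Let $\pi_n$ use the offers as $\pi$ does, but postpone all regular purchases to the next ring of clock $n$, where they are combined into one order. Its discounted ordering cost is pathwise no larger than that of $\pi$. Its inventory $Y_n=X+R_n$ satisfies $X\le Y_n\le Y$, and almost surely $Y_n(t)\to Y(t)$ for almost every $t$.

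We bound the last term of \eqref{eq:DP} by the comparison used for \cite[Lemma 6.6]{PYZ}. For $t\ge\sigma_j$, the level $X(t)+R_n(\sigma_j)$ lies between $X(t)$ and $Y(t)$. Since $h_n\le u$ and $f$ is convex and non-negative,
\begin{align*}
\E_x\big[e^{-q\sigma_j}h_n(Y_n(\sigma_j))\big]&\le\E_x\int_{\sigma_j}^\infty e^{-qt}f(X(t)+R_n(\sigma_j))\,\diff t\\
&\le\E_x\int_{\sigma_j}^\infty e^{-qt}\big(f(X(t))+f(Y(t))\big)\,\diff t\xrightarrow[j\to\infty]{}0 .
\end{align*}
Hence $h_n(x)\le v^{\pi_n}(x)$. As $f(Y_n)\le f(X)+f(Y)$, dominated convergence gives $\limsup_nv^{\pi_n}(x)\le v^\pi(x)$.
\end{proof}

\begin{proposition}\label{prop:attain}
Suppose that $h_n\to h\in\V$ locally uniformly along a subsequence. Then there is an $(s,S)$ policy $\pi$ with $v^\pi\le h$ on $\R$, where $s$ is a limit point of $(s_n)$. Moreover:
\begin{enumerate}
\item if $k_c>0$, its offer rule may be any Borel rule that attains $\M_{k,K}h$ everywhere, for $F$-almost every $(k,K)$;
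\item if $k_c=0$, it is hybrid, with $c=C=b(K)$ and $s=S=b(K_c)$ for a non-increasing function $b$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Recall that $s_n\le S_n\le B$. Passing to a further subsequence, assume that $s_n\to s\in[-\infty,B]$ and, if $s>-\infty$, that $S_n\to S\in[s,B]$. If $s=-\infty$, take any finite $S$. Lemma \ref{lem:threshold} gives $h_n(x)>k_c+K_c(S_n-x)+h_n(S_n)$ for $x<s_n$. By taking limits and using continuity,
\begin{equation}\label{eq:order}
h(x)\ge k_c+K_c(S-x)+h(S),\qquad x\le s.
\end{equation}
For finite $s$, the case $x=s$ shows that $S>s$.

Put $\alpha=q+\lambda$ and $H_n=f+\lambda\int\M_{k,K}h_n\,\diff F$. Define $H$ in the same way from $h$. By \eqref{eq:Mcompact}, $H_n\to H$ pointwise. The fixed-point equation is $h_n=U_{\alpha+n}(H_n+n\M_ch_n)$, so \eqref{eq:resolvent} gives
\[
U_\alpha(H_n+n\M_ch_n)=h_n+nU_\alpha h_n.
\]
Both sides are finite, because $U_\alpha u\le u/\lambda$ by \eqref{eq:u}. Therefore
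\[
h_n=U_\alpha\big(H_n-n(h_n-\M_ch_n)\big).
\]
The function $h_n-\M_ch_n$ vanishes on $[s_n,\infty)$. Let $\tau_r=\inf\{t\ge0:X(t)\le r\}$. For $r>s$ and all large $n$, the strong Markov property yields
\[
h_n(x)=\E_x\Big[\int_0^{\tau_r}e^{-\alpha t}H_n(X(t))\,\diff t+e^{-\alpha\tau_r}h_n(X(\tau_r))1_{\{\tau_r<\infty\}}\Big].
\]

As $r\downarrow s$, the times $\tau_r$ increase to a limit $\tau\le\tau_s$. If $s=-\infty$, then $\tau=\infty$. Otherwise, quasi-left-continuity gives $X(\tau_r)\to X(\tau)$ almost surely on $\{\tau<\infty\}$, so $X(\tau)\le s$ there. In both cases $\tau=\tau_s$. Apply Fatou's lemma, first as $n\to\infty$ and then as $r\downarrow s$, and use \eqref{eq:order}. We get
\[
h(x)\ge\E_x\Big[\int_0^{\tau_s}e^{-\alpha t}H(X(t))\,\diff t+e^{-\alpha\tau_s}\big(k_c+K_c(S-X(\tau_s))+h(S)\big)1_{\{\tau_s<\infty\}}\Big].
\]

Let $\pi$ be the $(s,S)$ policy with the stated offer rule. Since $T(1)$ is an independent exponential time of rate $\lambda$, the right-hand side equals
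\[
\E_x\big[\text{discounted cost of $\pi$ on }[0,\vartheta]+e^{-q\vartheta}h(Y(\vartheta))\big],\qquad \vartheta=\tau_s\wedge T(1).
\]
Iterate this inequality over the successive offers and regular orders, whose times tend to infinity. As $h\ge0$, monotone convergence gives $v^\pi\le h$.

(2) Now $k=0$ for every offer, and $h_n$ is convex. Put $b_n(K)=\sup\{x:h_n'(x+)<-K\}\in[-\infty,B]$. This function is non-increasing, $b_n(K_c)=s_n$, and ordering up to $x\vee b_n(K)$ attains $\M_{0,K}h_n(x)$. By Helly's selection theorem, we may assume that $b_n\to b$ pointwise on $[0,K_c]$. Let $\pi$ be the policy \eqref{eq:reflect} with $s=b(K_c)$.

Let $\pi_n$ order up to $b_n(K(i))$ at the offers and up to $s_n$ at the rings of clock $n$. Equality in \eqref{eq:DP} gives $v^{\pi_n}\le h_n$. The total replenishment $R_n$ is given by \eqref{eq:reflect} with $s_n$ and $b_n$, the supremum being taken over ring times only.

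The ring times become dense and $X$ is c\`adl\`ag, so almost surely $R_n(t-)\to R(t-)$ for all $t>0$. Hence the purchases at offers,
\[
\big(b_n(K(i))-X(T(i))-R_n(T(i)-)\big)^+,
\]
converge to those of $\pi$. By subtraction, the cumulative regular purchases converge for almost every $t$. Write their cost in the form $qK_c\int_0^\infty e^{-qt}R_c(t)\,\diff t$. Fatou's lemma then gives $v^\pi\le\liminf_nv^{\pi_n}\le h$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{asm:f} and \ref{asm:D} hold, and let $F$ be any law on $[0,k_c]\times[K_0,K_c]$.
\begin{enumerate}
\item The value function is finite, continuous and $k_c$-convex, and some $(s,S)$ policy is optimal.
\item A hybrid policy is optimal in each of the following cases:
\begin{itemize}
\item[(a)] $k=k_c$ for $F$-almost every offer;
\item[(b)] conditions {\rm(M)} and {\rm(S)} hold.
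\end{itemize}
\item If $k_c=0$, a hybrid barrier policy \eqref{eq:reflect} is optimal, with $b:[K_0,K_c]\to[-\infty,\infty)$ non-increasing and $s=b(K_c)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the fixed points $h_n$ of Lemma \ref{lem:fixed} or, in case (b), those of Proposition \ref{prop:quasi}. Let $h\in\V$ be any limit point. By Lemma \ref{lem:lower} and Proposition \ref{prop:attain}, there is an $(s,S)$ policy with $v^\pi\le h\le v$. Its cost is finite, so it is admissible, and $v^\pi=h=v$. This proves (1) and (3). Since $\V$ is compact, it also shows that $h_n\to v$.

For (2), we may assume that $k_c>0$. In case (b), the function $v(x)+Kx$ is quasi-convex for $K\le K_*$, and almost every offer with $K>K_*$ has $k=k_c$. So in both cases $v$ satisfies \eqref{eq:quasi} for all $(k,K)$ outside a Borel $F$-null set. Take $c$ and $C$ from Lemma \ref{lem:threshold}, and set $c=-\infty$ on the null set. The resulting hybrid offer rule attains $\M_{k,K}v$, and Proposition \ref{prop:attain}(1) applies.
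\end{proof}

The proof also shows that $v=\lim_{n}\lim_{j}\A_n^ju$ under the normalization \eqref{eq:normal}.

\subsection{When regular orders are needed.}
Let $f'(-\infty)\in[-\infty,\infty)$ be the limiting slope of $f$. The following proposition is proved in Appendix \ref{app:regular}.

\begin{proposition}\label{prop:regular}
If
\begin{equation}\label{eq:slope}
f'(-\infty)+qK_c+\lambda\int(K_c-K)\,\diff F\ge0,
\end{equation}
then the optimal policies in Theorem \ref{thm:main} can be taken with $s=-\infty$. Otherwise, every optimal $(s,S)$ policy has $s>-\infty$.
\end{proposition}

In the setting of \cite{PYZ}, their Assumption 2.2(1) says precisely that \eqref{eq:slope} fails. Theorem \ref{thm:main}(3) and Proposition \ref{prop:regular} thus extend their alternative between finite barriers and purely discounted replenishment. We do not rederive their equations for the barriers or the strict inequality between the two barriers.

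\section{Significance of the conditions}\label{sec:sharp}

\subsection{Necessity of condition (M).}
Under heavy discounting, $\bar\nu(x)$ is essentially the rate at which a large demand forces a setup from level $x$. If this tail is not convex, the value function can have a second local minimum to the right of its global minimum, and a cheap offer can be used to reach it.

\begin{theorem}\label{thm:converse}
Let $D$ be a L\'evy process with $\E|D(1)|<\infty$ that violates {\rm(M)}, and let $\lambda>0$. There are $\varepsilon,\kappa_0>0$ such that, for each $\kappa\in[0,\kappa_0]$ and all sufficiently large $q$, no hybrid policy is optimal for the data
\[
f(x)=\varepsilon x^++q^2x^-,\qquad(k_c,K_c)=(1,1/q),\qquad(k_p,K_p)=(\kappa/q,0).
\]
\end{theorem}

\begin{proof}
For $q\ge\kappa$, these data satisfy the standing assumptions.

\emph{Step 1: choice of $\varepsilon$.} Put $Q_\varepsilon(y)=\varepsilon y+\bar\nu(y)$. Since $\bar\nu$ is non-increasing and not convex, there are $\varepsilon_0>0$ and $0<x_1<x_2<x'$ with
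\[
\varrho\coloneqq Q_{\varepsilon_0}(x_2)-Q_{\varepsilon_0}(x_1)=Q_{\varepsilon_0}(x_2)-Q_{\varepsilon_0}(x')>0 .
\]
The function
\[
\varepsilon\mapsto Q_\varepsilon(x_2)-\inf_{y\ge x_2}Q_\varepsilon(y)=\sup_{y\ge x_2}\{\bar\nu(x_2)-\bar\nu(y)-\varepsilon(y-x_2)\}
\]
is finite and convex on $(0,\infty)$, hence continuous. It is at least $\varrho$ at $\varepsilon_0$. It tends to $0$ at infinity because $\bar\nu$ is right-continuous. Fix $\varepsilon>\varepsilon_0$ at which it equals $\varrho/2$, and write $Q=Q_\varepsilon$.

We still have $Q(x_2)-Q(x_1)\ge\varrho$. Hence there are $x_3>x_2$ and $\kappa_0>0$ such that
\begin{equation}\label{eq:Q}
Q(x_1)<\inf_{y\ge x_2}Q(y),\qquad Q(x_3)+\kappa_0<Q(x_2).
\end{equation}
By moving $x_1$ and $x_3$ slightly to the right, we may assume that they are not atoms of $\nu$.

\emph{Step 2: a lower bound.} With $Q(\infty)=\infty$, we claim that
\begin{equation}\label{eq:liminf}
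\liminf_{q\to\infty}q\,v(y_q)\ge Q(y)\qquad\text{whenever }y_q\to y\in(0,\infty].
\end{equation}
Let $\vartheta$ be the time of the first regular order of a policy. Its discounted setup cost is $e^{-q\vartheta}=\int_\vartheta^\infty qe^{-qt}\,\diff t$. We have $f(Y)\ge\varepsilon X^+$ at all times, and $Y=X$ before $\vartheta\wedge T(1)$. Consequently,
\[
v(y_q)\ge\E_{y_q}\int_0^{T(1)}e^{-qt}\big(\varepsilon X(t)^++\min\{q,\,q^2X(t)^-\}\big)\,\diff t .
\]
If $y=\infty$, the first term proves the claim. Otherwise let $y'>y$ and $\beta=q+\lambda$. For large $q$ we have $y_q+1/q\le y'$, so
\[
q\,v(y_q)\ge\frac q\beta\Big(\varepsilon(y_q-\omega_\beta)+q\,\PP\big(D(\ee_\beta)>y'\big)\Big).
\]
By Lemma \ref{lem:small}, the lower limit is at least $\varepsilon y+\bar\nu(y')$. Now let $y'\downarrow y$.

\emph{Step 3: an upper bound.} We claim that
\begin{equation}\label{eq:limsup}
\limsup_{q\to\infty}q\,v(y)\le\varepsilon y+\nu[y,\infty),\qquad y>0.
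\end{equation}
Let $\tau=\inf\{t:D(t)\ge y\}$ and $p(y)=\E e^{-q\tau}=\PP(\tau<\ee_q)$. For $0<\eta<y$, the strong Markov property gives
\[
\PP(D(\ee_q)\ge y-\eta)\ge p(y)\,\PP(D(\ee_q)\ge-\eta).
\]
Apply Lemma \ref{lem:small} and let $\eta\downarrow0$ to get $\limsup_qq\,p(y)\le\nu[y,\infty)$.

Starting from $y$, ignore all offers until $\tau$, place a regular order up to $1$, and then act optimally. The order has size at most $1+D(\tau)$, and $\E[e^{-q\tau}D(\tau);\tau<\infty]=\E[D(\tau);\tau<\ee_q]\le\omega_q$. Hence
\[
q\,v(y)\le\varepsilon(y+\omega_q)+(q+1)p(y)+\omega_q+q\,p(y)\,v(1).
\]
The case $y=1$ shows that $v(1)\to0$, and \eqref{eq:limsup} follows.

\emph{Step 4: every hybrid policy can be improved.} By \eqref{eq:Q}--\eqref{eq:limsup}, for all large $q$,
\begin{equation}\label{eq:shape}
v(x_1)<\inf_{y\ge x_2}v(y),\qquad k_p+v(x_3)<v(x_2),\qquad v(x_1)<k_c .
\end{equation}
The function $v$ is continuous by Theorem \ref{thm:main}(1). Suppose that a hybrid policy with levels $(s,S,c,C)$ is optimal. Its cost from any level is then $v$, and the last inequality in \eqref{eq:shape} forces $s<x_1$. Note that if $X$ starts in an open interval $I$, then with positive probability the first offer arrives before $X$ leaves $I$.

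Suppose that $c<x_2$. Choose an open interval $I\subset(c\vee s,x_3)$ around $x_2$ on which $v>k_p+v(x_3)$, and start from $x_2$. On the event just described, the policy declines the first offer. Ordering up to $x_3$ on that event, and then resuming the policy, is strictly cheaper.

Suppose instead that $c\ge x_2$. Choose an open interval $I\subset(s,x_2)$ around $x_1$ on which $v<\inf_{y\ge x_2}v(y)$, and start from $x_1$. On the corresponding event, the policy orders up to $C\ge x_2$. Declining that offer, and then resuming the policy, is strictly cheaper. Both cases contradict optimality.
\end{proof}

Constant terms satisfy (S), so Theorems \ref{thm:main} and \ref{thm:converse} give the following characterization.

\begin{corollary}\label{cor:iff}
For a L\'evy demand with $\E|D(1)|<\infty$, the following are equivalent.
\begin{enumerate}
\item A hybrid policy is optimal for all $q,\lambda>0$, all constant terms with $0\le k_p\le k_c$ and $K_p\le K_c$, and all $f$ satisfying Assumptions \ref{asm:f} and \ref{asm:D}.
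\item The L\'evy measure of the demand has a non-increasing density on $(0,\infty)$.
\end{enumerate}
\end{corollary}

For example, let the demand be a Brownian motion plus a compound Poisson process with positive jumps. Statement (1) holds for exponential jumps and fails for Erlang jumps of shape two, although both demands are covered by \cite{PYZ} when there are no setup costs. We do not know how far (S) can be weakened when $k$ and $K$ are both random.

\subsection{Offers with a higher setup cost.}
The restriction $k_p\le k_c$ cannot be dropped from Corollary \ref{cor:iff}.

\begin{example}
Let $D\equiv0$, $f(x)=x^2$, $q=\lambda=1$, $(k_c,K_c)=(0,2)$ and $(k_p,K_p)=(3/2,0)$. From $x$, a hybrid policy moves at once to $y=x\vee s$, and then uses either the first offer or none. Its cost is at least $G(y)-2x$, where
\[
G(y)=2y+\min\Big\{y^2,\ \frac{y^2+3/2}{2}\Big\}=\min\Big\{(y+1)^2-1,\ \frac{(y+2)^2}{2}-\frac54\Big\}.
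\]
Conversely, for each $y\in[x,0]$, some admissible policy costs exactly $G(y)-2x$: order up to $y$, and then either do nothing or order up to $0$ at the first offer. The unique minimizer of $G$ is $-2$, so optimality from $x=-2$ requires $s\le-2$. But $G(-6/5)=-24/25>G(-1)$, so optimality from $x=-6/5$ requires $s>-6/5$. Hence no hybrid policy is optimal.
\end{example}

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:small}}\label{app:small}
We use two results from \cite{Sato}. First, $\E|D(1)|<\infty$ implies $\E\sup_{t\le1}|D(t)|<\infty$ (Theorem 25.18 there). By subadditivity, $\sup_{t\le\ee_1}|D(t)|$ is integrable. Taking $\ee_\beta=\ee_1/\beta$, we get $\omega_\beta\to0$ by dominated convergence.

Second, for $\varphi$ as in the lemma, $a(t)\coloneqq t^{-1}\E\varphi(D(t))\to\int\varphi\,\diff\nu$ as $t\downarrow0$ (Corollary 8.9 there). In particular, $a$ is bounded on $(0,\infty)$. Hence
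\[
\beta\,\E\,\varphi(D(\ee_\beta))=\int_0^\infty re^{-r}a(r/\beta)\,\diff r\longrightarrow\int\varphi\,\diff\nu .
\]

\subsection{Proof of Lemma \ref{lem:class}}\label{app:class}
Let $h\in\V$ and $g=\M_{k,K}h$. Clearly $0\le g\le u$. The function
\[
g(x)-u(x)=\inf_{\xi\ge0}\big\{k1_{\{\xi>0\}}+K\xi+(h-u)(x+\xi)+u(x+\xi)-u(x)\big\}
\]
is an infimum of non-decreasing functions of $x$, because $u$ is convex.

It remains to prove $k_c$-convexity. Put $G(x)=h(x)+Kx$ and
\[
\hat g(x)=g(x)+Kx=\min_{x'\ge x}\{k1_{\{x'>x\}}+G(x')\}.
\]
Let $x<z<y$ with $z=(1-t)x+ty$, and let $x'$ and $y'$ attain $\hat g(x)$ and $\hat g(y)$. We must show that $\hat g(z)\le(1-t)\hat g(x)+t(\hat g(y)+k_c)$. Since $\hat g(z)\le k+G(y')\le\hat g(y)+k_c$, this is clear if $\hat g(z)\le\hat g(x)$.

Suppose that $\hat g(z)>\hat g(x)$. Then $x'<z$, for otherwise $\hat g(z)\le k+G(x')=\hat g(x)$. Put $t'=(z-x')/(y'-x')$, and note that $t'\le t$. By the $k_c$-convexity of $G$,
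\[
\hat g(z)\le G(z)\le(1-t')G(x')+t'(G(y')+k_c)\le(1-t')\hat g(x)+t'(\hat g(y)+k_c).
\]
As $\hat g(y)+k_c\ge\hat g(z)>\hat g(x)$, replacing $t'$ by $t$ can only increase the right-hand side.

\subsection{Proof of Lemma \ref{lem:threshold}}\label{app:threshold}
The function $c$ is lower semicontinuous by the continuity of \eqref{eq:Mcompact}. If $K<K'$ and $y$ minimizes $G_{K'}$, then $G_K>G_K(y)$ on $(-\infty,y)$. So $G_K$ has a minimizer in $[y,B]$, and $C$ is non-increasing. Both functions are therefore Borel.

Assume \eqref{eq:quasi}. The set
\[
A=\{\M_{k,K}h<h\}=\{y:G_K(y)>k+G_K(z)\text{ for some }z>y\}
\]
is open and disjoint from $[B,\infty)$. Also $C\le B$. If $A$ is empty, there is nothing more to prove. Otherwise take $y\in A$ with a corresponding $z$, and let $x<y$. By \eqref{eq:quasi}, $G_K(x)\ge G_K(y)>k+G_K(z)$. Thus $x\in A$, and $A=(-\infty,c)$. The same inequality shows that $G_K$ attains its infimum over $\R$ in $[y,B]$. No point of $A$ is a minimizer, so $c\le C$. Hence the best order from any $x<c$ is the one up to $C$.

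\subsection{Proof of Proposition \ref{prop:regular}}\label{app:regular}
The left-hand side of \eqref{eq:slope} is unchanged by the normalization. Put $L=-f'(-\infty)\in[0,\infty]$ and $\bar K=\int K\,\diff F$. Then \eqref{eq:slope} reads
\begin{equation}\label{eq:slope2}
L+\lambda\bar K\le(q+\lambda)K_c .
\end{equation}

Suppose that this holds, and let $\xi>0$. For every $x$, we have $f(x)-f(x+\xi)\le L\xi$. Combining two orders into one shows that $\M_{k,K}h_n(x)-\M_{k,K}h_n(x+\xi)\le k+K\xi$. The fixed-point equation gives
\[
h_n(x)-h_n(x+\xi)\le\frac{L\xi+\lambda(k_c+\bar K\xi)+n(k_c+K_c\xi)}{q+\lambda+n}\le k_c+K_c\xi .
\]
Thus $\M_ch_n=h_n$ and $s_n=-\infty$ for all $n$. Proposition \ref{prop:attain} then gives $s=-\infty$.

Conversely, suppose that an $(s,S)$ policy with $s=-\infty$ is optimal. By the Markov property at $T(1)$,
\begin{equation}\label{eq:noreg}
v\ge U_{q+\lambda}\Big(f+\lambda\int\M_{k,K}v\,\diff F\Big).
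\end{equation}
Let $\ell=\liminf_{x\to-\infty}v(x)/|x|$. Since $v(x)\le k_c+K_c|x|+v(0)$ for $x<0$, we have $0\le\ell\le K_c$. If $0<\ell'<\ell$ or $\ell'=0$, there is a constant $a$ with $v(y)\ge\ell'y^--a$ for all $y$. Hence
\[
\M_{k,K}v(x)\ge\inf_{y\ge x}\{K(y-x)+\ell'y^-\}-a\ge(K\wedge\ell')\,x^--a .
\]
Divide \eqref{eq:noreg} by $|x|$, let $x\to-\infty$, and apply Fatou's lemma. Since $K$ and $\ell$ are at most $K_c$, we obtain
\[
(q+\lambda)\ell\ge L+\lambda\int(K\wedge\ell)\,\diff F\ge L+\lambda(\bar K+\ell-K_c).
\]
So $L+\lambda\bar K\le q\ell+\lambda K_c\le(q+\lambda)K_c$, which is \eqref{eq:slope2}.

\begin{thebibliography}{99}

\bibitem{ALW1} B.~Avanzi, H.~Lau, and B.~Wong. On the optimality of joint periodic and extraordinary dividend strategies. arXiv:2006.00717, 2020.

\bibitem{ALW2} B.~Avanzi, H.~Lau, and B.~Wong. Optimal periodic dividend strategies for spectrally negative L\'evy processes with fixed transaction costs. arXiv:2004.01838, 2020.

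\bibitem{DeMoor} B.~J. De~Moor, R.~N. Boute, S.~Creemers, and J.~Gijsbrechts. Discount replenishment opportunities with limited capacity: optimal policy and pricing dynamics. \emph{European J. Oper. Res.}, 2026.

\bibitem{FS} Y.~Feng and J.~Sun. Computing the optimal replenishment policy for inventory systems with random discount opportunities. \emph{Oper. Res.}, 49(5):790--795, 2001.

\bibitem{Korevaar} N.~J. Korevaar. Convex solutions to nonlinear elliptic and parabolic boundary value problems. \emph{Indiana Univ. Math. J.}, 32(4):603--614, 1983.

\bibitem{Moinzadeh} K.~Moinzadeh. Replenishment and stocking policies for inventory systems with random deal offerings. \emph{Manag. Sci.}, 43(3):334--342, 1997.

\bibitem{MMO} E.~Mordecki, N.~Muler, and F.~Oli\'u. Singular control with state-dependent costs for L\'evy processes. arXiv:2605.15993, 2026.

\bibitem{NY1} K.~Noba and K.~Yamazaki. On singular control for L\'evy processes. \emph{Math. Oper. Res.}, 48(3):1213--1234, 2023.

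\bibitem{NY2} K.~Noba and K.~Yamazaki. On stochastic control under Poisson observations: optimality of a barrier strategy in a general L\'evy model. arXiv:2210.00501, 2022.

\bibitem{PYB} J.-L. P\'erez, K.~Yamazaki, and A.~Bensoussan. Optimal periodic replenishment policies for spectrally positive L\'evy demand processes. \emph{SIAM J. Control Optim.}, 58(6):3428--3456, 2020.

\bibitem{PYZ} J.-L. P\'erez, K.~Yamazaki, and Q.~Zhang. An inventory system with two supply modes and L\'evy demand. arXiv:2510.26039, 2025.

\bibitem{Porteus} E.~L. Porteus. On the optimality of generalized $(s,S)$ policies. \emph{Manag. Sci.}, 17(7):411--426, 1971.

\bibitem{Sato} K.~Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.

\bibitem{Scarf} H.~Scarf. The optimality of $(S,s)$ policies in the dynamic inventory problem. In \emph{Mathematical Methods in the Social Sciences, 1959}, pages 196--202. Stanford University Press, 1960.

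\bibitem{SCB} D.~Simchi-Levi, X.~Chen, and J.~Bramel. \emph{The Logic of Logistics}. Springer, second edition, 2005.

\bibitem{Yamazaki} K.~Yamazaki. Inventory control for spectrally positive L\'evy demand processes. \emph{Math. Oper. Res.}, 42(1):212--237, 2017.

\bibitem{Zheng} Y.-S. Zheng. Optimal control policy for stochastic inventory systems with Markovian discount opportunities. \emph{Oper. Res.}, 42(4):721--738, 1994.

\end{thebibliography}
\end{document}
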